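\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{enumitem}
\usepackage[top=1in,left=1.25in,textwidth=6in,textheight=9in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\renewcommand{\S}{{\mathcal S}}
\newcommand{\R}{{\mathcal R}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rfd}{\textnormal{\textsc{rfd}}}
\newcommand{\pws}{\textnormal{\textsc{pws}}}
\newcommand{\mdl}{\textnormal{\textsc{mdl}}}
\newcommand{\block}[1]{\smallskip\par\noindent\textsl{#1}}

\title{\large On Relative Frequencies and Discount via the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

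\begin{document}
\maketitle

\begin{center}
\parbox{.9\textwidth}{\small
\textbf{Abstract.}
Many data compressors predict the next letter from counters that are scaled down from time to time.
Mattern formalized this method as Algorithm~$\rfd$ and bounded its redundancy with respect to piecewise stationary models.
We give a short proof of his two main theorems, with the original constants and for all admissible parameters.
Between two rescales the order of the letters does not affect the code length.
The pigeonhole principle yields an order in which the algorithm nearly keeps up with its competitor letter by letter, and the resulting ratios telescope.
}
\end{center}

\section{Introduction}

\paragraph{Background.}
A statistical compressor spends about $-\log q$ bits on a letter that it predicted with probability $q$.
A common way to obtain predictions is to count letters and to shrink all counters once their total reaches a limit.
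This operation, a \emph{rescale}, lets old observations fade.
To quantify the benefit one compares the code length with that of a competitor which divides the input into segments and picks a separate distribution for each of them.
The difference is called \emph{redundancy}.

\paragraph{Previous Work.}
Howard and Vitter \cite{hv} studied periodic rescaling and expressed the code length through a weighted entropy.
To our knowledge the device of reordering a block between two rescales, so that its letters are spread almost evenly, goes back to their analysis.
Shamir and Merhav \cite{sm} obtained redundancy $O(s\sqrt{n\log n})$, for $n$ letters and $s$ segments, by resetting the counters.
Mattern \cite{rfd} introduced Algorithm~$\rfd$, which covers general increments, rounding and rescales triggered by a threshold.
His main results, Theorems~4.8 and~4.10 of \cite{rfd}, are our subject.
He returned to the topic in his dissertation \cite{thesis}, and he analyzed smoothing estimators in \cite{esp,gps}.
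We take the proof in \cite{rfd} as our point of comparison; we have not checked it against the treatment in the dissertation.

That proof has two stages.
The first stage (Lemmas~4.1 and~4.2 and Proposition~4.3 there) handles an input without rescales.
It extracts a multinomial coefficient from the probability of the input and compares the coefficient with the competitor through entropy and KL-distance.
The leftover factors are controlled by the arithmetic-geometric mean inequality, a reindexing of products and two harmonic sums.
The second stage (Observation~4.4, Lemmas~4.5 and~4.7 and the final summation) adds up these bounds on two levels, with Jensen's inequality on each level.

\paragraph{Our Contribution.}
We replace the first stage by a pigeonhole argument, Lemma~\ref{lem:reorder}.
We reorder the letters from last to first, guided by the competitor: among the letters still to be placed, one must hold at least the share of the frequencies that the competitor assigns to it.
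This compares the two models directly, so the multinomial coefficient and its correction factors never arise.
We replace the second stage by counting two kinds of intervals.
From \cite{rfd} we keep the bookkeeping for the total count, the points at which the input is cut and one harmonic sum estimate.
All of this is proved below, and no result of \cite{rfd} is assumed.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:closeups} tracks the total count.
Section~\ref{sec:analysis} contains the pigeonhole argument and both theorems.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The alphabet is $\X=\{1,\dots,N\}$ with $N\geq2$, and the input is $x^n=x_1\dots x_n$.
A partition of the integer interval $[1,n]$ splits it into non-empty intervals, called segments.
We write $\log$ for the binary logarithm.

\paragraph{Models.}
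A model $\mdl$ predicts a distribution $\mdl(\,\cdot\,;x^{k-1})$ for the $k$-th letter and has code length
$\ell(x^n;\mdl):=-\sum_{k=1}^n\log\mdl(x_k;x^{k-1})$.

\begin{dfn}
A \emph{piecewise stationary model} $\pws$ consists of a partition $\S$ of $[1,n]$ and a distribution $p_\I$ on $\X$ for each $\I\in\S$.
It predicts $p_\I$ at every position of $\I$.
\end{dfn}

\noindent
If the competitor gives probability $0$ to an input letter, then its code length is infinite and our redundancy bounds hold trivially.
We disregard this case.

\paragraph{Algorithm Relative Frequencies with Discount (\rfd).}
The state consists of positive integer frequencies $s(x)$, $x\in\X$, with total $t=\sum_x s(x)$.
Given parameters $T$, $c$ and $d$, step $k$ runs as follows.
\begin{enumerate}[noitemsep]
\item Predict probability $s(x)/t$ for each letter $x$.
\item If $t+d>T$, \emph{rescale}: replace every $s(x)$ by $\max\{1,\lfloor c\,s(x)\rfloor\}$.
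\item Add $d$ to $s(x_k)$.
\end{enumerate}
We abbreviate
\[
  L:=\frac{T-N}{d}\qquad\text{and}\qquad A:=\frac Nd+cL.
\]
In these terms the assumptions of \cite{rfd}, which we adopt throughout, are:
\begin{enumerate}[label=(C\arabic*),noitemsep]
\item $d$ is a positive integer;
\item $0\leq c<1$;
\item\label{c:T} $T$ is an integer and $(1-c)L\geq1$;
\item\label{c:init} the initial frequencies are positive integers with total at most $T$.
\end{enumerate}

\section{Algorithm~$\rfd$ -- Closeups}\label{sec:closeups}

\paragraph{Mechanics of Algorithm \rfd.}
Cutting $[1,n]$ after every step $k<n$ with a rescale gives the \emph{rescale partition} $\R$.
A segment of $\R$ is \emph{inner} if it is neither the first nor the last one.
If step $k$ begins with total $t$, we call $\lambda_k:=(t-N)/d\geq0$ its \emph{load}.
Step $k$ has a rescale exactly when $\lambda_k+1>L$.

\paragraph{Properties of a Rescale Partition.}
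The next lemma contains what we need from Lemmas~3.3 and~3.4 of \cite{rfd}, and it follows the reasoning given there.

\begin{lem}\label{lem:load}
We always have $\lambda_k\leq L$, and a rescale in step $k$ implies $\lambda_{k+1}\leq cL+1$.
The length $m$ of a segment of $\R$ satisfies $m\leq L+1$, and for an inner segment also $m+1>(1-c)L$.
\end{lem}
\begin{proof}
By \ref{c:init}, $\lambda_1\leq L$. Suppose that $\lambda_k\leq L$.
Without a rescale, $\lambda_{k+1}=\lambda_k+1\leq L$.
With a rescale, we sum $\max\{1,\lfloor c\,s(x)\rfloor\}-1\leq c\,(s(x)-1)$ over $x$ and get $\lambda_{k+1}\leq c\lambda_k+1\leq cL+1$, which is at most $L$ by \ref{c:T}.

From the first to the last step of a segment the load grows by $m-1$, so $m-1\leq L$.
The last step of an inner segment has a rescale and load at most $cL+m$, so $cL+m+1>L$.
\end{proof}

\section{Code Length Analysis}\label{sec:analysis}

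\paragraph{(Partial) Redundancy Bounds.}
A \emph{piece} is a non-empty interval inside one segment of $\R$.
Only its last step can have a rescale, and that rescale comes after the prediction.
A letter is \emph{light} for a piece if it occurs in the piece and its frequency at the start of the piece is below $d$.

\begin{lem}\label{lem:reorder}
Consider a piece of length $m$ with $K$ light letters, which starts with total $t\leq d(B+1)$ for a real $B\geq0$.
On this piece the redundancy $\Delta$ of Algorithm~$\rfd$ with respect to any fixed distribution $p$ satisfies
\begin{equation}\label{eq:piece}
  \Delta\leq K\log(dm)+\sum_{i=1}^m\log\Bigl(1+\frac Bi\Bigr)\leq N\log(dm)+B\log(em).
\end{equation}
\end{lem}
\begin{proof}
Let $s(x)$ be the frequencies at the start of the piece.
The $i$-th letter receives probability $f_i/t_i$, where $f_i$ is its current frequency and $t_i=t+d(i-1)\leq d(i+B)$.
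The copies of a letter $x$ receive the numerators $s(x),s(x)+d,s(x)+2d,\dots$, wherever they stand.
Hence permuting the letters changes neither code length, and we may choose their order $y_1\dots y_m$.

\block{Choosing the order. ---}
We fill the positions $i=m,m-1,\dots,1$ in turn.
On reaching position $i$, let $u(x)$ be the number of unplaced copies of $x$ and let $\U:=\{x\mid u(x)\geq1\}$, so that $\sum_{x\in\U}u(x)=i$.
If we put $x\in\U$ at position $i$, then its numerator will be
\[
  f(x):=s(x)+d\,(u(x)-1)\geq1,
\]
however we fill the earlier positions.
This is at least $d\,u(x)-d$ if $x$ is light, and at least $d\,u(x)$ otherwise. Thus
\[
  F:=\sum_{x\in\U}f(x)\geq\max\{1,d(i-K)\}.
\]
Since $\sum_{x\in\U}p(x)\leq1$, by the pigeonhole principle some $x\in\U$ has $f(x)\geq p(x)F$.
We take this letter as $y_i$ and obtain
\begin{equation}\label{eq:letter}
  \frac{p(y_i)}{f_i/t_i}\leq\frac{t_i}{F}\leq\frac{di}{\max\{1,d(i-K)\}}\cdot\Bigl(1+\frac Bi\Bigr).
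\end{equation}

\block{Multiplying. ---}
The left sides of \eqref{eq:letter} have product $2^\Delta$.
On the right, the denominators $d,2d,\dots,(m-K)d$ cancel the first $m-K$ numerators.
There remain $K$ numerators, each at most $dm$.
This proves the first inequality of \eqref{eq:piece}.
The second follows from $K\leq N$ and $\sum_{i\leq m}\ln(1+B/i)\leq B\sum_{i\leq m}1/i\leq B\ln(em)$.
\end{proof}

\paragraph{First Main Result.}
We can now prove Theorem~4.8 of \cite{rfd}. It is stated in terms of the function
\begin{align*}
  r(z)&:=(N+A)\log z+\log\bigl((A+1)e^{A+1}\bigr)+N\log d\\
      &\phantom{:}=N\log(dz)+A\log(ez)+\log(e(A+1)).
\end{align*}

\begin{thm}\label{thm:main1}
For every input $x^n$, with rescale partition $\R$, and every piecewise stationary model $\pws$ with partition $\S$,
\begin{multline}\label{eq:main1}
  \ell(x^n;\rfd)-\ell(x^n;\pws)\leq
  |\S|\Bigl[(1-c)L\log(e(L+1))+\log((1-c)L)+r(L+1)\Bigr]\\
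  +(|\R|-1)\,r(L+1).
\end{multline}
\end{thm}
\begin{proof}
Cut $[1,n]$ wherever a segment of $\R$ or of $\S$ begins.
This gives pieces on which $\pws$ predicts a fixed distribution.
By Lemma~\ref{lem:load} each has length at most $L+1$.
We apply Lemma~\ref{lem:reorder} to every piece, using the loads from Lemma~\ref{lem:load}.

\block{Pieces directly after a rescale. ---}
There are $|\R|-1$ of them, and each starts with total $t\leq N+d(cL+1)=d(A+1)$.
With $B=A$ we get redundancy at most $r(L+1)$.

\block{Other pieces. ---}
Each of these begins a segment of $\S$, so there are at most $|\S|$ of them.
They start with total $t\leq N+dL=d(A+(1-c)L)$.
With $B=A+(1-c)L$ we get redundancy at most $r(L+1)+(1-c)L\log(e(L+1))$.

\smallskip\noindent
Adding up gives \eqref{eq:main1}, since $\log((1-c)L)\geq0$ by \ref{c:T}.
\end{proof}

\paragraph{Parameter Interaction.}
The shorter proof loses no precision.
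It shows that the term $\log((1-c)L)$ and the summand $\log(e(A+1))$ of $r$ can be deleted from \eqref{eq:main1}.
Moreover, the first inequality of \eqref{eq:piece} can be an equality.
For the Laplace estimator, where $d=1$ and all frequencies start at $1$, we have $K=0$ and may take $B=N-1$.
The bound is then attained by a constant sequence and the matching point mass $p$.
The same inequality also lowers the price of a segment of $\S$ from $O(L\log L)$ to $O(L)$, for fixed $N$ and $d$.

\begin{ex}
Fix $N$, $d$ and $\gamma\geq0$, and for large $n$ let $L=\lceil\sqrt{n\log n}\,\rceil$ and $c=\gamma/L$.
We have
\[
  \prod_{i=1}^m\Bigl(1+\frac Bi\Bigr)\leq\binom{\lceil B\rceil+m}{m}\leq2^{\lceil B\rceil+m},
\]
so each piece of the second kind in the proof above costs $O(L)$ bits.
By Lemma~\ref{lem:load} there are $O(n/L)$ pieces of the first kind, and each costs $O(\log L)$ bits.
The redundancy is therefore $O(|\S|\sqrt{n\log n})$.
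This is the order known for the related estimators of \cite{sm,gps}, whereas Example~4.9 of \cite{rfd} gives $O(|\S|\sqrt n\log n)$.
\end{ex}

\paragraph{Second Main Result.}
If the competitor pays a minimum price for each letter, then the cost of the rescales can be charged to its code length.
This is Theorem~4.10 of \cite{rfd}.
There $\gamma$ is an integer, and the proof uses $\lfloor L-\gamma\rfloor=L-\gamma$, which requires $L$ to be an integer too.
We need neither restriction.

\begin{thm}\label{thm:main2}
Let $\eps>0$ and let $\pws$ be a piecewise stationary model with partition $\S$ whose probabilities are all at most $1-\eps$.
Write $c=\gamma/L$ and $\delta:=\frac{r(L+1)}{\eps(L-\gamma)\log e}$.
For every input $x^n$,
\begin{multline*}
  \ell(x^n;\rfd)-(1+\delta)\,\ell(x^n;\pws)\\
  \leq|\S|\Bigl[(L-\gamma)\log(e(L+1))+\log(L-\gamma)+r(L+1)\Bigr]+r(L+1).
\end{multline*}
\end{thm}
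\begin{proof}
Use the pieces and estimates from the proof of Theorem~\ref{thm:main1}.
Since $(1-c)L=L-\gamma$, the right side pays for all pieces except those that begin an inner segment of $\R$.
Let such a piece have length $m$ and redundancy $\Delta$, and let its segment have length $m'\geq m$.

The letter just before the piece has frequency at least $d$, so it is not light.
Thus $K\leq\min\{N-1,m\}$, which gives $K+K/m\leq N$.
For $B=A$, each of the $m$ summands in \eqref{eq:piece} is at most $\log(1+A)$.
Multiplying the first inequality of \eqref{eq:piece} by $1+1/m$ therefore yields
\[
  \Bigl(1+\frac1m\Bigr)\Delta\leq N\log(dm)+A\log(em)+\log(1+A)\leq r(L+1).
\]
By Lemma~\ref{lem:load} we have $\frac m{m+1}\leq\frac{m'}{m'+1}\leq\frac{m'}{L-\gamma}$, so $\Delta\leq m'\,r(L+1)/(L-\gamma)$.
The lengths $m'$ sum to at most $n$. Hence these pieces together cost at most
\[
  \frac{n\,r(L+1)}{L-\gamma}=\delta\,\eps n\log e\leq-\delta\,n\log(1-\eps)\leq\delta\,\ell(x^n;\pws).\qedhere
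\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Both redundancy bounds for Algorithm~$\rfd$ follow from a bound on the total count and from the single-letter inequality \eqref{eq:letter}, which holds after a suitable reordering.
Like the original analysis, ours does not use that the frequencies surviving a rescale may already resemble the competitor.
It therefore gives no sublinear bound for a constant $c>0$, such as halving.
It would be interesting to know whether a reordering argument can exploit this resemblance.

\end{document}
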